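\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\F}{{\bf F}}
\newcommand{\PP}{{\bf P}}
\newcommand{\E}{{\bf E}}
\title{Three Sparsity Thresholds for Randomly Signed Matrices from Algebraic Varieties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H. Chen constructed binary measurement matrices from functions on a projective variety over $\F_q$ and proposed to give their nonzero entries random signs. We ask how many nonzero coordinates can then be recovered. We consider non-singular varieties of fixed dimension $m\ge2$ and fixed degree, with divisor $r$ times a hyperplane section, where $2\le r\le q^{1/5}$ and $q\to\infty$. The unsigned $n\times N$ matrix fails at sparsity $q\asymp n^{1/(m+1)}$. With high probability the signed matrix has RIP order $\Theta(n/(q\log N))$, $\ell_2/\ell_1$ recovery order $\Theta(n/(r\log N))$, and exact $\ell_1$ recovery order $\Theta(n/\log N)$. The last order is optimal among all matrices of this size. It exceeds by the factor $r$ anything that follows from the weight and the maximal overlap of the columns. The proof rests on a count, beyond the Johnson bound, of the functions whose graphs lie in a given set of density $1/s$. For polynomials in $m\ge2$ variables, $s\le r$ and $q\ge r^{6r}$, there are at most $q^{O((r/s)^m+r)}$ of them. This exponent has the right order when $s\le r^{1-1/m}$ and $2s$ divides $q-1$.
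\end{abstract}

\section{Introduction}

In compressed sensing a sparse signal $x\in{\bf R}^N$ is reconstructed from $\Phi x$, where $\Phi$ is an $n\times N$ matrix with unit columns and $n<N$ (\cite{CRT,Donoho}). Three numbers measure the quality of $\Phi$.
\begin{itemize}
\item $k_{\rm RIP}(\Phi)$ is the largest $k$ such that $\frac12\|x\|_2^2\le\|\Phi x\|_2^2\le\frac32\|x\|_2^2$ for all $k$-sparse $x$. This is the restricted isometry property (RIP).
\item $k_2(\Phi)$ is the minimum of $\|z\|_1^2/\|z\|_2^2$ over nonzero $z\in\ker\Phi$. Up to constants it is the largest $k$ for which some decoder achieves the $\ell_2/\ell_1$ bound $\|x-\hat x\|_2\le Ck^{-1/2}\min_{x'\ k\text{-sparse}}\|x-x'\|_1$ (\cite{CDD}).
\item $k_1(\Phi)$ is the largest $k$ such that every $k$-sparse $x$ is the unique vector of least $\ell_1$ norm with measurement $\Phi x$.
\end{itemize}
Up to constants $k_{\rm RIP}\le k_2\le k_1+1$. If $k_1\ge2s$ then $n\ge s\log(N/4s)/\log9$ (\cite{FR}, Theorem 10.11). Hence every matrix with $n$ large and $n^{3/2}\le N\le\exp(n)$ satisfies
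\begin{equation}\label{universal}
k_1\le Cn/\log N.
\end{equation}
For dense random sign matrices all three numbers have this order (\cite{FR}, Chapter 9).

DeVore \cite{DeVore} took as columns the indicator vectors of the graphs of polynomials over a finite field. Li, Gao, Ge and Zhang \cite{LG} used functions on curves, and Chen (\cite{Chen}, Construction C) used functions on varieties of any dimension. These papers estimate the coherence, which cannot certify sparsity beyond $O(\sqrt n)$. Explicit RIP matrices of other kinds pass this barrier (\cite{BDFK}), and K\"ummerle and Mixon \cite{KM} have reached $n^{2/3-o(1)}$.

In Section 4 of \cite{Chen} the ones are replaced by random signs, on the grounds that the inner product of two given columns then becomes smaller on average. The largest inner product need not change. For instance the $q$ scalar multiples of a polynomial of degree $r$ with $r$ distinct roots in $\F_q$ share $r$ rows of DeVore's matrix, and when $q>2^r$ two of them receive the same signs there. It is thus natural to ask what the signs achieve for recovery, and whether the geometry of the variety matters once they are present.

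The closest earlier work is that of Kane and Nelson \cite{KN}, who put random signs on the matrix of an error-correcting code to obtain Johnson--Lindenstrauss maps. For Construction C their analysis and a net argument give $k_{\rm RIP}\ge cn/(q\log N)$. We know of no better published bound on $k_1$ or $k_2$ for these matrices. It is known that sparse columns restrict the RIP \cite{NN}, that random expanders nevertheless attain (\ref{universal}) \cite{BGIKS}, and that kernels of very sparse random matrices are poorly spread in $\ell_2$ \cite{GMM}.

In this paper we determine all three numbers for Construction C with random signs. For a non-singular variety of fixed dimension $m\ge2$ and fixed degree, and $r$ times a hyperplane section with $2\le r\le q^{1/5}$, we prove that with high probability
$$
k_{\rm RIP}\asymp\frac{n}{q\log N},\qquad k_2\asymp\frac{n}{r\log N},\qquad k_1\asymp\frac{n}{\log N}.
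$$
The third estimate is the main one. Other binary matrices with the same size, column weight and overlap bound have $k_1=O(n/(r\log N))$ for every signing (Example 6.2), so the geometry has to be used. In dimension at least two, two functions can agree unusually often only if their difference vanishes on divisors of small degree, and there are few such divisors. This also bounds the number of functions with graph in a prescribed set, which is the zero-error list recovery problem for Reed--Muller and related codes. The support of our matrices is explicit, but the signs are not.

Several ideas are borrowed. Describing a large family through a small sample is familiar from the container method \cite{ST} and from Walsh's work on the inverse sieve \cite{Walsh}. Bhowmick and Lovett \cite{BL} used the structure of polynomials with unusually many zeros for list decoding. The probabilistic part adapts Mendelson's small-ball method \cite{Mendelson}, and Lemma 4.1 follows the scheme of Oliveira \cite{Oliveira} and Lecu\'e and Mendelson \cite{LM}.

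\section{Signed matrices from projective algebraic varieties}

\subsection{The construction}

Let $Y\subset\PP^\ell$ be a non-singular, geometrically irreducible projective variety over $\F_q$, of dimension $m\ge2$ and degree $\delta$. Let $H$ be a hyperplane section defined over $\F_q$, and put $X=Y\setminus H$ and $V=L(rH)$. For $Y=\PP^m$ the space $V$ consists of the polynomials of degree at most $r$ in $m$ variables. Put
$$
d=|X(\F_q)|,\qquad n=qd,\qquad N=|V|,\qquad Q=d/q,\qquad R=\delta r.
$$
Rows are indexed by $X(\F_q)\times\F_q$ and columns by $V$. In Construction C the column of $f$ is the indicator of its graph $\Gamma_f=\{(a,f(a)):a\in X(\F_q)\}$. A {\em signing} is a matrix $A$ with $A_{if}=\pm1$ for $i\in\Gamma_f$ and $A_{if}=0$ otherwise. It is {\em random} if the signs are independent and uniform. We write $\Phi=A/\sqrt d$.

The positive constants $c,C$, and those implied by $\asymp$, depend only on $m$ and $\delta$. We always take $q$ large in terms of $m$ and $\delta$. Except in Example 6.3 we assume $2\le r\le q^{1/5}$.

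{\bf Theorem 2.1.} {\em Let $m\ge2$ and $2\le r\le q^{1/5}$. For a random signing, with probability tending to $1$ as $q\to\infty$,
$$
{\rm(a)}\ k_1(\Phi)\asymp\frac n{\log N},\qquad {\rm(b)}\ k_2(\Phi)\asymp\frac n{r\log N},\qquad {\rm(c)}\ k_{\rm RIP}(\Phi)\asymp\frac n{q\log N}.
$$
The upper bounds in (a) and (c) hold for every signing. If all signs are $+1$, two different $q$-sparse vectors have the same measurement.}

{\bf Theorem 2.2.} {\em Let $m\ge2$, $2\le r\le q^{1/5}$ and $1\le s\le r$. Let $U$ be a set of at most $n/s$ rows, and let $V(U)=\{f\in V:\Gamma_f\subset U\}$.

(a) We have $\log_q|V(U)|\le Cr^m/s^{m-1}$.

(b) If $Y=\PP^m$ and $q\ge r^{6r}$, then $\log_q|V(U)|\le C((r/s)^m+r)$.

(c) If $Y=\PP^m$ and $2s$ is an integer dividing $q-1$, some such $U$ has $\log_q|V(U)|\ge c(r/s)^m$.}

For comparison, on $\PP^m$ the Johnson bound applies only when $s>r$.

\subsection{Divisors and rational points}

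By a {\em prime divisor} we mean an $\F_q$-irreducible closed subvariety of $Y$ of codimension one which is not contained in $H$. Degrees are taken in $\PP^\ell$.

We use the following estimates of Cafure and Matera (\cite{CM}, Theorems 5.2 and 7.1, Lemma 2.3). An absolutely irreducible affine variety over $\F_q$ of dimension $b$ and degree $j$ has $q^b$ rational points, up to an error of at most $(j-1)(j-2)q^{b-1/2}+5j^{13/3}q^{b-1}$, provided $q>2(b+1)j^2$. If it is $\F_q$-irreducible but not absolutely irreducible, it has at most $j^2q^{b-1}/4$ rational points.

{\bf Lemma 2.1.} {\em (a) There are algebraically independent $\xi_1,\dots,\xi_m\in L(H)$ such that each level set of $\xi_1$ in $X(\F_q)$ has at most $\delta q^{m-1}$ points. Moreover $d\asymp q^m$, $\log N\asymp r^m\log q$ and $N\ge q^{\binom{r+m}m}\ge cn^2$.

(b) The prime divisors on which a nonzero $h\in V$ vanishes have total degree at most $R$, and they contain all zeros of $h$ in $X$.

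(c) There are at most $q^{Cj^m}$ prime divisors of degree $j$.

(d) A prime divisor of degree at most $R$ contains at most $CQ$ points of $X(\F_q)$.}

{\bf Proof.} Let $z_0$ be a linear form defining $H$. Choose linear forms $z_1,\dots,z_m$ over $\F_q$ in turn, so that $z_i$ vanishes on no geometric component of $Y\cap\{z_0=\dots=z_{i-1}=0\}$. This is possible because there are at most $\delta$ components, and for $q\ge\delta$ a vector space over $\F_q$ is not a union of $\delta$ proper subspaces. Then $\pi=(z_0:\dots:z_m):Y\to\PP^m$ is finite of degree $\delta$, its fibres have at most $\delta$ points, and $X$ is the preimage of affine space.

Take $\xi_i=z_i/z_0$. The polynomials of degree at most $r$ in the $\xi_i$ give $\dim V\ge\binom{r+m}m\ge2(m+1)$. The system $|rH|$ embeds $Y$ with degree $\delta r^m$, and the degree of a nondegenerate variety exceeds its codimension. So $\dim V\le\delta r^m+m$. The point count for $X$ completes (a).

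Part (b) holds because ${\rm div}(h)+rH$ is effective of degree $R$. If $Z$ is a prime divisor of degree $j$, then $\pi(Z)$ is an $\F_q$-irreducible hypersurface of degree at most $j$, and at most $\delta$ prime divisors lie above it. This gives (c). For $j\le\delta q^{1/5}$ the estimates above leave at most $2q^{m-1}$ affine rational points on $\pi(Z)$, which gives (d). $\square$

By (b) and (d) there is a constant $C_0\ge1$ such that
\begin{equation}\label{overlap}
|\Gamma_f\cap\Gamma_g|\le\lambda:=C_0rQ\qquad(f\ne g).
\end{equation}
Note also that $\log N\le Cq^{m/5}\log q=o(Q)$.

The graphs of the $q$ constant functions partition the rows, and so do the graphs of the $q$ functions $\xi_1+b$, $b\in\F_q$. This proves the last sentence of Theorem 2.1.

\section{Counting functions beyond the Johnson bound}

For a set or list $S$ of functions in $V$, let $p_S(i)$ be the proportion of its members whose graph contains the row $i$. Put $M=\lfloor8q\log n\rfloor+1$ and $\tau=4\lambda/d=4C_0r/q$. To a list $G=(g_1,\dots,g_M)\in V^M$ we attach row weights $y_G(i)\ge0$ and column weights $w_G(f)$ by
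$$
y_G(i)^2=\min\{\tau,\ 1/q+p_G(i)\},\qquad w_G(f)=\sum_{i\in\Gamma_f}y_G(i)^2.
$$
Clearly
\begin{equation}\label{trivial}
\sum_iy_G(i)^2\le2d,\qquad w_G(f)\le4\lambda.
\end{equation}

{\bf Lemma 3.1.} {\em For every $S\subset V$ with $|S|\ge q$ there is $G\in V^M$ such that, for each $f\in S$, at least $d/2$ rows $i\in\Gamma_f$ satisfy $y_G(i)^2\ge p_S(i)/2$.}

{\bf Proof.} Draw the $g_t$ independently and uniformly from $S$. If $p_S(i)>1/q$, Chernoff's bound gives $\Pr(p_G(i)<p_S(i)/2)\le\exp(-M/(8q))<1/n$. Hence some $G$ satisfies $1/q+p_G(i)\ge p_S(i)/2$ for all $i$. For $f\in S$ we have $\sum_{i\in\Gamma_f}p_S(i)\le d/|S|+\lambda\le2\lambda$. So at least $d/2$ rows of $\Gamma_f$ have $p_S(i)\le\tau$, and these rows have the required property. $\square$

Now fix any $G\in V^M$. We show that few columns have weight much larger than $Q$. The truncation at $\tau$ ensures that a large weight cannot come from a small number of divisors.

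{\bf Lemma 3.2.} {\em Let $f\in V$ not occur in $G$, and let $1\le e<R$ be an integer. Let ${\cal Z}$ be a set of at most $2q/r$ prime divisors, and $J$ a set of at most $M/r$ indices. Suppose that ${\cal Z}$ contains every prime divisor of degree at most $e$ on which some $f-g_t$ with $t\notin J$ vanishes. Then $w_G(f)\le C_1QR/(e+1)$, where $C_1$ depends only on $m$ and $\delta$.}

{\bf Proof.} The rows $(a,f(a))$ with $a$ on a member of ${\cal Z}$ contribute at most $\tau\cdot(2q/r)\cdot CQ\le CQ$. On the other rows use $y_G^2\le1/q+p_G$. The term $1/q$ contributes at most $Q$, and the indices in $J$ contribute at most $|J|\lambda/M\le CQ$. For $t\notin J$, the remaining zeros of $f-g_t$ lie on prime divisors of degree at least $e+1$ on which it vanishes. By Lemma 2.1 there are at most $R/(e+1)$ of these, each with at most $CQ$ points. $\square$

{\bf Proposition 3.1.} {\em For an integer $1\le e<R$ let $F_e=\{f\in V:w_G(f)>C_1QR/(e+1)\}$.

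(a) We have $|F_e|\le q^{CRe^{m-1}}$, and consequently $|F_e|\le N^{Ce/R}$.

(b) If $Y=\PP^m$ and $q\ge r^{6r}$, then $|F_e|\le q^{C(e^m+r)}$.}

{\bf Proof.} Since $M\le q^2$, it suffices to count the $f\in F_e$ which do not occur in $G$. Call $(Z,t)$ a {\em pair of $f$} if $Z$ is a prime divisor of degree at most $e$ on which $f-g_t$ vanishes.

(a) The distinct divisors in the pairs of $f$ have total degree greater than $R$. Otherwise there would be at most $R\le2q/r$ of them, and Lemma 3.2 with $J=\emptyset$ would contradict $f\in F_e$. So $f$ has a sequence of pairs whose divisors are distinct and have total degree in $(R,2R]$. This sequence determines $f$. Indeed the difference of two candidates vanishes on all these divisors, so it is zero by Lemma 2.1(b).

There are at most $Mq^{Cj^m}\le q^{Cje^{m-1}}$ choices for a pair of degree $j\le e$, and at most $4^R$ sequences of positive integers with sum at most $2R$. This gives the first bound. The second follows because $m\ge2$ implies $Re^{m-1}\le(e/R)R^m$.

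(b) Here $R=r$. We show that a few pairs almost determine the others. Call $Z$ {\em heavy} if $(Z,t)$ is a pair of $f$ for more than $r^2M/q$ indices $t$. Since $f$ has at most $rM$ pairs, at most $q/r$ divisors are heavy. By Lemma 3.2 the other divisors in its pairs have total degree greater than $e$. Choose a {\em first sequence} of at most $e+1\le r$ pairs $(Z_i,t_i)$, with the $Z_i$ distinct, not heavy, and of total degree in $(e,2e]$. As in (a), there are at most $q^{Ce^m}$ possible first sequences.

Let $J$ be the set of $t$ such that $f-g_t$ vanishes on some $Z_i$. Then $|J|\le r^3M/q\le M/r$. By Lemma 3.2 there is a {\em second sequence} of pairs $(Z,t)$, with $t\notin J$ and with distinct divisors of total degree in $(r,2r]$. It determines $f$.

Fix the first sequence, an index $t$ and a degree $j\le e$. We count the divisors $Z=\{P=0\}$, with $P$ a form of degree $j$, for which $(Z,t)$ can occur in a second sequence. Regard elements of $V$ as forms of degree $r$, and put $h_i=g_{t_i}-g_t$. On $Z_i$ we have $h_i=f-g_t$. Therefore $h_i$ vanishes on $Z\cap Z_i$, but on no geometric component $E$ of $Z_i$.

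On the normalization of $E$, the divisor of $h_i$ has at most $r\deg E\le r^2$ components. The divisor of $P$ is supported on them and has degree $j\deg E$. Hence the divisors of $P$ on all the normalized components $E$ of all the $Z_i$ can be chosen in at most $(r^2+1)^{2ej}\le r^{6rj}\le q^j$ ways.

Fix one choice, and consider the span over $\overline{\F}_q$ of the forms having these divisors. Its restriction to each $E$ has dimension at most one. A form of degree $j$ is zero if it vanishes on $j+1$ of the $E$. It is also zero if it vanishes on all of them, since their total degree exceeds $e$. So the span has dimension at most $j+1$, and it contains at most $q^{j+1}$ forms over $\F_q$.

Thus there are at most $Mq^{2j+1}\le q^{5j}$ choices for a pair of degree $j$, and at most $4^rq^{10r}$ second sequences for each first sequence. $\square$

{\bf Proof of Theorem 2.2.} For (a) and (b) we may assume that $S=V(U)$ has at least $q$ elements. Take $G$ from Lemma 3.1, and let $U'$ be the set of $i\in U$ with $y_G(i)^2\ge p_S(i)/2$. Then $\sum_{i\in U'}p_S(i)\ge d/2$, and by Cauchy--Schwarz
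$$
\frac1{|S|}\sum_{f\in S}w_G(f)\ge\frac12\sum_{i\in U'}p_S(i)^2\ge\frac{d^2}{8|U|}\ge\frac{sQ}8.
$$
By (\ref{trivial}), at least $c|S|/r$ elements of $S$ have $w_G(f)>sQ/16$. Put $e=\lceil16C_1R/s\rceil\le Cr/s$. If $e<R$, these elements lie in $F_e$ and Proposition 3.1 applies. If $e\ge R$, then $s$ is bounded and $|S|\le N$ suffices.

For (c), let $U$ consist of the rows $(a,b)$ in which $b$ is a $2s$-th power. There are $1+(q-1)/(2s)\le q/s$ such values $b$. The set $V(U)$ contains $g^{2s}$ whenever $\deg g\le r/(2s)$, and the map $g\mapsto g^{2s}$ is at most $2s$-to-one. $\square$

\section{Recovery with $\pm1$-randomized matrices}

In this section the signing is random. We first record what follows from (\ref{overlap}) alone.

{\bf Lemma 4.1.} {\em There is $\gamma\asymp\sqrt{r\log N/n}$ such that, with probability at least $1-1/N$, all $x\in{\bf R}^N$ satisfy $\|\Phi x\|_2\ge\|x\|_2-\gamma\|x\|_1$.}

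{\bf Proof.} Consider a sum $u=\sum_j\varepsilon_jb_j$ with random signs, where $|b_1|$ is the largest of the $|b_j|$. Put $u'=u-\varepsilon_1b_1$, $v=\sum b_j^2$ and $v'=v-b_1^2$. For $\theta\ge0$,
$$
\E\exp(-4\theta\varepsilon_1b_1u')\le\exp(8\theta^2b_1^2v'),\qquad \E\exp(2\theta(v'-u'^2))\le\exp(6\theta^2v'^2).
$$
The second bound uses $\exp(-t)\le1-t+t^2/2$ for $t\ge0$, and $\E u'^4\le3v'^2$. By Cauchy--Schwarz,
$$
\E\exp(\theta(v-u^2))\le\exp(4\theta^2vv')\le\exp\Big(4\theta^2\sum_{j\ne l}b_j^2b_l^2\Big).
$$
Let $T=A^\top A-dI$ and $\|x\|_2=1$. Multiplying over the rows and using (\ref{overlap}), we get $\E\exp(-\theta x^\top Tx)\le\exp(4\theta^2\lambda)$. Hence $\Pr(x^\top Tx<-10\sqrt{\lambda k\log N})\le N^{-6k}$.

For $k\le N$ the $k$-sparse unit vectors have a $1/N$-net, taken support by support, of size at most $N^{3k}$. Passing to the net changes $x^\top Tx$ by at most $2k\lambda/N\le2\sqrt{k\lambda}$. So with probability at least $1-1/N$,
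\begin{equation}\label{sparse}
z^\top Tz\ge-12\sqrt{\lambda k\log N}\,\|z\|_2^2\quad\text{for all $k$ and all $k$-sparse $z$.}
\end{equation}

We extend this by Maurey's sampling argument. Given $x\ne0$, put $k=\lfloor\|x\|_1^2/\|x\|_2^2\rfloor+1\ge2$. Let $z$ be the average of $k$ independent vectors, each equal to $\|x\|_1{\rm sign}(x_f){\bf e}_f$ with probability $|x_f|/\|x\|_1$. Since $T$ has zero diagonal, $\E z^\top Tz=(1-1/k)x^\top Tx$. Also $\E\|z\|_2^2\le2\|x\|_2^2$. Thus (\ref{sparse}) gives $x^\top Tx\ge-68\sqrt{\lambda\log N}\|x\|_1\|x\|_2$. With $\gamma=68\sqrt{\lambda\log N}/d$ this reads $\|\Phi x\|_2^2\ge\|x\|_2(\|x\|_2-\gamma\|x\|_1)$, which implies the lemma. $\square$

Proposition 3.1 removes the factor $r$ when $\|x\|_2$ is replaced by a normalized $\ell_1$ norm on at least $q$ coordinates.

{\bf Theorem 4.1.} {\em Let $m\ge2$ and $2\le r\le q^{1/5}$. With probability at least $1-2/N$, all $x\in{\bf R}^N$ and all $S\subset V$ with $|S|\ge q$ satisfy
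$$
\frac{\|x_S\|_1}{\sqrt{|S|}}\le C\|\Phi x\|_2+C\sqrt{\frac{\log N}n}\,\|x\|_1.
$$}

{\bf Proof.} Put $\rho=(rM)^{-1/2}$ and $K=\{x:\|x\|_1\le1,\ \|x\|_2\le\rho\}$. For $G\in V^M$ define
$$
\Psi_G(x)=\sum_iy_G(i)|(Ax)_i|,\qquad \Delta_G=\sup_{x\in K}|\Psi_G(x)-\E\Psi_G(x)|,\qquad \zeta_f=\sum_iy_G(i)A_{if}.
$$

{\em Step 1: $\E\|\zeta\|_\infty\le C\sqrt{Q\log N}$.} Put $F_0=\emptyset$ and $F_R=V$. For $1\le e\le R$ the class $F_e\setminus F_{e-1}$ has at most $N^{Ce/R}$ members, by Proposition 3.1(a). Each member has $w_G(f)\le CQR/e$, by the definition of $F_{e-1}$ or, for $e=1$, by (\ref{trivial}). Hoeffding's inequality gives
$$
\Pr\big(\|\zeta\|_\infty>t\sqrt{Q\log N}\big)\le\sum_{e=1}^R2N^{(C-ct^2)e/R}.
$$
Since $\log N\ge cR$, this is at most $C\exp(-ct^2)$ once $t$ exceeds a constant. Integrating in $t$ proves the claim.

{\em Step 2: with probability at least $1-1/N$, every $G\in V^M$ has $\Delta_G\le C\sqrt{Q\log N}$.} Let $W=\sup_{x\in K}|\langle x,\zeta\rangle|\le\|\zeta\|_\infty$. The rows of $A$ are independent and symmetric. Symmetrization, followed by the contraction principle for $t\mapsto|t|$ (\cite{LT}, Lemma 6.3 and Theorem 4.12), therefore gives
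$$
\E\exp(\theta\Delta_G)\le\E\exp(4\theta W)\qquad(\theta\ge0).
$$
As a function of the signs, $W$ is convex, and its Euclidean Lipschitz constant is at most $\sup_{x\in K}(\sum_fx_f^2w_G(f))^{1/2}\le2\rho\sqrt\lambda$. By Talagrand's inequality a convex $L$-Lipschitz function of independent signs is subgaussian about its mean with parameter $O(L)$ (\cite{Ledoux}, Section 4.2). Hence
$$
\Pr(\Delta_G>4\E W+t)\le\exp\big(-ct^2/(\rho^2\lambda)\big).
$$
Here $\rho^2\lambda=C_0Q/M$. So $t=C\sqrt{Q\log N}$ makes this probability at most $N^{-M-1}$. Use Step 1 and sum over the $N^M$ lists.

{\em Step 3.} Assume the events of Step 2 and Lemma 4.1, and let $\|x\|_1=1$. We have $\gamma^2/\rho^2\le Cq^{(m+2)/5-m}\log^2q=o(1)$. If $\|x\|_2>\rho$, it follows that $\|\Phi x\|_2\ge\|x\|_2/2\ge\|x_S\|_1/(2\sqrt{|S|})$, as required.

Otherwise $x\in K$. Take $G$ from Lemma 3.1. For a row with $p_S(i)>0$, the Khintchine and Cauchy--Schwarz inequalities give
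$$
\E|(Ax)_i|\ge c\Big(\sum_{f:\,i\in\Gamma_f}x_f^2\Big)^{1/2}\ge\frac c{\sqrt{|S|p_S(i)}}\sum_{f\in S:\,i\in\Gamma_f}|x_f|.
$$
Multiply by $y_G(i)$ and sum over the rows with $y_G(i)^2\ge p_S(i)/2$. Each $f\in S$ occurs at least $d/2$ times, so $\E\Psi_G(x)\ge cd\|x_S\|_1/\sqrt{|S|}$. On the other hand $\Psi_G(x)\le\sqrt2\,d\|\Phi x\|_2$ by (\ref{trivial}). Therefore
$$
cd\,\|x_S\|_1/\sqrt{|S|}\le\sqrt2\,d\|\Phi x\|_2+C\sqrt{Q\log N}.
$$
Divide by $d$ and use $Q/d^2=1/n$. $\square$

{\bf Proof of Theorem 2.1(a).} The upper bound is (\ref{universal}). Let $k=\lfloor cn/\log N\rfloor$ with $c$ small. Then $k\ge q$, and Theorem 4.1 gives
$$
\|x_S\|_1\le C\sqrt k\|\Phi x\|_2+\tfrac14\|x\|_1\qquad(|S|\le k).
$$
This is the robust null space property, so $k_1\ge k$. $\square$

The same inequality gives stable recovery from noisy data (\cite{FR}, Theorem 4.19). If the noise has Euclidean norm at most $\eta$, constrained $\ell_1$ minimization returns $\hat x$ with $\|x-\hat x\|_1\le C\min_{x'\ k\text{-sparse}}\|x-x'\|_1+C\sqrt k\,\eta$.

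\section{The $\ell_2/\ell_1$ and RIP thresholds}

The factor $r$ cannot be removed from Lemma 4.1 itself. The reason is that a single column can be cancelled cheaply by columns which agree with it on many level sets of $\xi_1$.

{\bf Proof of Theorem 2.1(b).} Lemma 4.1 gives $k_2\ge\gamma^{-2}$. For the upper bound, failure of recovery at sparsity $k_1+1$ gives a nonzero $z\in\ker\Phi$ with at least half of its $\ell_1$ norm on $k_1+1$ coordinates. So $k_2\le4(k_1+1)$, which settles $r\le3$.

Let $r\ge4$ and $b=\lfloor r/2\rfloor$. Arrange $\F_q$ in a cycle, and let $I_1,\dots,I_q$ be the sets of $b$ consecutive elements. The sets $W_j=\{(a,0):\xi_1(a)\in I_j\}$ cover each row of $\Gamma_0$ exactly $b$ times, and $|W_j|\le\delta bq^{m-1}$. Let $B_j$ consist of the functions $g\prod_{t\in I_j}(\xi_1-t)$, where $g$ is a nonzero polynomial of degree at most $r-b$ in $\xi_1,\dots,\xi_m$. Their graphs contain $W_j$. The common size $D$ of the sets $B_j$ satisfies $D\ge cn^2$ and $\log D\asymp\log N$. Put
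$$
\beta=\Big(\frac{\log D}{4\delta bq^{m-1}}\Big)^{1/2}\le1,\qquad \Lambda=\frac q{\beta b}\asymp\sqrt{\frac n{r\log N}}.
$$
Condition on the column $A_0$ of the zero function, and define
$$
L_{jf}=\prod_{i\in W_j}(1+\beta A_{i0}A_{if})\quad(f\in B_j),\qquad v=\frac1{\beta bD}\sum_{j=1}^q\sum_{f\in B_j}L_{jf}{\bf e}_f.
$$
Then $L_{jf}\ge0$, $\E L_{jf}=1$ and $\E L_{jf}^2=(1+\beta^2)^{|W_j|}\le D^{1/4}$. The vector $\E L_{jf}A_f$ equals $\beta A_0$ on $W_j$ and is zero elsewhere. Hence $\E Av=A_0$ and $\E\|v\|_1=\Lambda$. For fixed $j$ the terms are independent. Computing variances for each $j$ and using the triangle inequality, we find
$$
\E\|Av-A_0\|_2\le\Lambda\sqrt d\,D^{-3/8},\qquad \E\big|\|v\|_1-\Lambda\big|\le\Lambda D^{-3/8}.
$$
As $\sqrt n\,D^{-3/8}\to0$, with probability $1-o(1)$ we have $\|v\|_1\le2\Lambda$ and $\|Av-A_0\|_2\le\Lambda/\sqrt q$.

Since $V$ contains the constants, the diagonal entries of $AA^\top$ equal $N/q$. The expected sum of the squares of its other entries is at most $Nd^2$. This is $o(N^2/q^2)$, because $N\ge q^{5(m+1)}$ for $r\ge4$. So with probability $1-o(1)$ all eigenvalues of $AA^\top$ are at least $N/(2q)$. There is then a vector $u$ with $Au=Av-A_0$ and $\|u\|_2\le\Lambda\sqrt{2/N}\le1/2$, so that $\|u\|_1\le2\Lambda$.

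The vector $z={\bf e}_0-v+u$ lies in $\ker A$. Since $v_0=0$ we have $\|z\|_2\ge z_0\ge1/2$, while $\|z\|_1\le1+4\Lambda$. Thus $k_2\le C\Lambda^2$. $\square$

The lower bound in (c) is essentially that of \cite{KN}, and the upper bound is a pigeonhole argument of the kind used in \cite{NN}.

{\bf Proof of Theorem 2.1(c).} Fix a unit vector $x$, and let $v_i\le1$ be the variance of $(Ax)_i$, so that $\sum v_i=d$. Comparison with Gaussian moments gives
$$
\E\exp((Ax)_i^2/20)\le(1-v_i/10)^{-1/2}\le0.9^{-v_i/2}.
$$
Hence $\Pr(\|\Phi x\|_2^2>1.2)\le\exp(-d/200)$. Use $1/10$-nets on all supports of size $k$, of total size at most $(30N)^k$. For $k\le cd/\log N$, with probability $1-o(1)$ every $k$-sparse unit vector has $\|\Phi x\|_2^2\le1.2/0.81<3/2$. Lemma 4.1 gives $\|\Phi x\|_2\ge1-\gamma\sqrt k=1-o(1)$.

Now take any signing. Some level set $\{\xi_1=b\}$ has at least $Q$ points. Consider the functions $(\xi_1-b)g$, where $g$ is a polynomial of degree at most $r-1$ in the $\xi_i$. Their number $D$ satisfies $D\ge q^{m+1}$ and $\log D\asymp\log N$. So $t=\lfloor\log_2(D/d)\rfloor\asymp\log N$, and $t\le Q$. Fix $t$ rows $(a,0)$ with $\xi_1(a)=b$. At least $d$ of these $D$ columns have the same signs on those rows. The indicator vector $x$ of $k=\lceil2d/t\rceil$ of them has $\|\Phi x\|_2^2\ge tk^2/d\ge2\|x\|_2^2$. Therefore $k_{\rm RIP}<k\le Cd/\log N$. $\square$

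\section{Examples}

{\bf 6.1. The plane and the quadric.} Take $Y=\PP^2$, or $Y=\PP^1\times\PP^1$ with polynomials of bidegree $(r,r)$ as in Example 3.3 of \cite{Chen}. Then $n=q^3$. For $r=\lfloor q^{1/5}\rfloor$ the unsigned matrix fails at sparsity $q$, while a random signing has, with high probability,
$$
k_{\rm RIP}\asymp\frac{q^{8/5}}{\log q},\qquad k_2\asymp\frac{q^{12/5}}{\log q},\qquad k_1\asymp\frac{q^{13/5}}{\log q}.
$$

{\bf 6.2. The overlap bound is not enough.} Let $r\ge6$, and choose $N$ independent uniformly random maps from $X(\F_q)$ to a fixed subset of $\F_q$ of size $\lceil6d/\lambda\rceil$. By Chernoff's bound, two of them agree at more than $\lambda$ points with probability at most $2^{-\lambda}=o(N^{-2})$. So some choice gives a binary matrix with the same $n$, $N$ and $d$ which satisfies (\ref{overlap}). It has at most $Cn/r$ nonzero rows. By (\ref{universal}), every signing of it has $k_1\le Cn/(r\log N)$.

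{\bf 6.3. Hermitian forms.} Some restriction on $r$ is necessary in Theorem 2.1(a). Let $Y=\PP^m$, $q=p^2$ and $r=(p+1)e$ with $1\le e<p$. Consider the polynomials
$$
\sum_{|\alpha|,|\beta|\le e}c_{\alpha\beta}\,\xi^{\alpha+p\beta},\qquad c_{\beta\alpha}=c_{\alpha\beta}^p.
$$
There are $p^{\binom{e+m}m^2}\ge(n/p)^{3/2}$ of them. Their values lie in $\F_p$, so their graphs use only $n/p$ rows. Applying (\ref{universal}) to this submatrix gives, for every signing,
$$
k_1\le\frac{Cn}{p\,e^{2m}\log q}\le C\,\frac{q^{m-1/2}}{r^m}\cdot\frac n{\log N}.
$$
Thus the optimal order is lost once $r/q^{1-1/(2m)}\to\infty$.

\section{Summary}

For non-singular varieties of fixed dimension $m\ge2$ and fixed degree, and divisors $rH$ with $2\le r\le q^{1/5}$, random signs raise the exact recovery order of Construction C from less than $q$ to the optimal $\Theta(n/\log N)$. The $\ell_2/\ell_1$ order is smaller by a factor of order $r$, and the RIP order by a factor of order $q$. We have not determined the largest admissible range of $r$, and we have no explicit choice of signs. For curves the count in Proposition 3.1(a) is trivial, and we do not know whether randomly signed DeVore matrices have $k_1\ge cn/\log N$ with $c$ independent of the degree.

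\begin{thebibliography}{99}

\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, Combining geometry and combinatorics: a unified approach to sparse signal recovery, Proc. 46th Allerton Conference, 2008.
\bibitem{BL} A. Bhowmick and S. Lovett, Bias vs structure of polynomials in large fields, and applications in information theory, arXiv:1506.02047.
\bibitem{BDFK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova, Explicit constructions of RIP matrices and related problems, Duke Math. J. 159 (2011), 145--185.
\bibitem{CM} A. Cafure and G. Matera, Improved explicit estimates on the number of solutions of equations over a finite field, Finite Fields Appl. 12 (2006), 155--185.
\bibitem{CRT} E. J. Cand\`es, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inform. Theory 52 (2006), 489--509.
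\bibitem{Chen} H. Chen, Explicit RIP matrices in compressed sensing from algebraic geometry, arXiv preprint, May 2015.
\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore, Compressed sensing and best $k$-term approximation, J. Amer. Math. Soc. 22 (2009), 211--231.
\bibitem{DeVore} R. DeVore, Deterministic constructions of compressed sensing matrices, J. Complexity 23 (2007), 918--925.
\bibitem{Donoho} D. Donoho, Compressed sensing, IEEE Trans. Inform. Theory 52 (2006), 1289--1306.
\bibitem{FR} S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{GMM} V. Guruswami, P. Manohar and J. Mosheiff, $\ell_p$-spread and restricted isometry properties of sparse random matrices, arXiv:2108.13578.
\bibitem{KN} D. M. Kane and J. Nelson, Sparser Johnson--Lindenstrauss transforms, J. ACM 61 (2014), article 4.
\bibitem{KM} C. K\"ummerle and D. G. Mixon, Explicit restricted isometries with $k=m^{2/3-o(1)}$, arXiv:2611.14475.
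\bibitem{LM} G. Lecu\'e and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc. 19 (2017), 881--904.
\bibitem{Ledoux} M. Ledoux, The Concentration of Measure Phenomenon, Amer. Math. Soc., 2001.
\bibitem{LT} M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{LG} S. Li, F. Gao, G. Ge and S. Zhang, Deterministic construction of compressed sensing matrices via algebraic curves, IEEE Trans. Inform. Theory 58 (2012), 5035--5041.
\bibitem{Mendelson} S. Mendelson, Learning without concentration, J. ACM 62 (2015), article 21.
\bibitem{NN} J. Nelson and H. L. Nguyen, Sparsity lower bounds for dimensionality reducing maps, Proc. 45th STOC, 2013.
\bibitem{Oliveira} R. I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016), 1175--1194.
\bibitem{ST} D. Saxton and A. Thomason, Hypergraph containers, Invent. Math. 201 (2015), 925--992.
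\bibitem{Walsh} M. N. Walsh, The inverse sieve problem in high dimensions, Duke Math. J. 161 (2012), 2001--2022.

\end{thebibliography}

\end{document}
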